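\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{{\cal D}}
\newcommand{\GF}{{\rm GF}}
\newcommand{\Mon}{{\rm Mon}}
\newcommand{\spr}{{\rm sp}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\load}{{\rm load}}
\newcommand{\mybox}[1]{\noindent\fbox{\parbox{0.98\textwidth}{#1}}}

\begin{document}
\title{Sparsity and Accuracy Do Not Add in Testing Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known lower bound for $\epsilon$-testing $s$-sparse polynomials over $\GF(2)$ under the uniform distribution is $\Omega(s\log s+1/\epsilon)$. We show that no tester comes close to this sum for all $s$ and $\epsilon$. Let $\epsilon=1/s^\beta$. For $1\le\beta\le 2.3$, every adaptive two-sided tester makes
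$$\Omega\left(\left(\frac{s}{\epsilon^2}\right)^{0.4056}\right)$$
queries. For every $3/4<\beta\le 2.15$, the query complexity is polynomially larger than $s+1/\epsilon$.

The constant $2.15$ is not far from the truth. We give a polynomial-time tester that makes
$$\tilde O\left(s^2+\frac{s}{\epsilon^{0.585}}\right)+O\left(\frac1\epsilon\right)$$
queries, which is the optimal $O(1/\epsilon)$ for $\beta\ge 2.41$. So the value of $\beta$ beyond which the sparsity stops affecting the query complexity lies between $2.15$ and $2.41$. It was known to lie between $1$ and $8.422$. We also prove stronger lower bounds for learning, for one-sided testers and for non-adaptive testers.
\end{abstract}

\section{Introduction}
A function $f:\{0,1\}^n\to\{0,1\}$ is an {\it $s$-sparse polynomial} if it is the sum over $\GF(2)$ of at most $s$ monomials. The cost of testing this property depends on the sparsity $s$ and on the accuracy $\epsilon$, and there is a known lower bound for each parameter separately. We ask whether the two costs simply add.

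Distances are measured under the uniform distribution, logarithms are in base $2$, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $s/\epsilon$. When we write $\epsilon=1/s^\beta$, the number $\beta$ is a constant and $s$ grows. All our lower bounds hold for every $n\ge s^3$.

\subsection{Property Testing}
An {\it $\epsilon$-tester} makes black-box queries to a Boolean function $f$. With probability at least $2/3$, it accepts if $f$ is $s$-sparse and rejects if $f$ is $\epsilon$-far from all $s$-sparse polynomials. Testers are adaptive and have two-sided error unless we say otherwise.

Diakonikolas et al.~\cite{DLM07} showed that $\tilde O(s^4/\epsilon^2)$ queries suffice, and Chakraborty et al.~\cite{CGM11} reduced this to $\tilde O(s/\epsilon^2)$. Polynomial-time testers were given in \cite{DLM11,B19}. Bshouty~\cite{B22} found a learning algorithm that is sublinear in $1/\epsilon$ for large $\beta$, and a polynomial-time tester with $\tilde O(s/\epsilon)$ queries for $\beta>3.404$. Bshouty and Haddad~\cite{BH26} then showed that $O(1/\epsilon)$ queries suffice for $\beta>8.422$. For sparse polynomials of constant degree they obtained the additive bound $\tilde O(s)+O(1/\epsilon)$.

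The known lower bounds are $\Omega(1/\epsilon)$, \cite{BG22}, and $\Omega(s\log s)$, \cite{BBM12,S18}. These leave open that an additive bound holds without any restriction on the degree. We prove that it does not.

\begin{theorem}\label{Tlower}
Let $\epsilon=1/s^\beta$ and let $\rho=1.3247\ldots$ be the real root of $z^3=z+1$. For $1\le\beta\le2.3$, every $\epsilon$-tester for $s$-sparse polynomials makes
$$\tilde\Omega\left(\left(\frac{s}{\epsilon^2}\right)^{\log\rho}\right)$$
queries, where $\log\rho=0.40568\ldots$. Moreover, for every
$$\frac34<\beta<\frac{\log\rho}{1-2\log\rho}=2.150\ldots$$
there is $c>0$ such that every $\epsilon$-tester makes $\Omega((s+1/\epsilon)^{1+c})$ queries.
\end{theorem}

For example, $\Omega(s^{1.217})$ queries are needed when $\epsilon=1/s$. As far as we know, no earlier lower bound for this class exceeds $s+1/\epsilon$ by more than a logarithmic factor. The hard functions have degree $O(\log s)$.

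Our second result shows that the range of $\beta$ cannot be extended much further.

\begin{theorem}\label{Tupper}
There is a polynomial-time $\epsilon$-tester for $s$-sparse polynomials that makes
$$\tilde O\left(s^2+\frac{s}{\epsilon^{\log(3/2)}}\right)+O\left(\frac1\epsilon\right)$$
queries. In particular, it makes $O(1/\epsilon)$ queries when $\beta>1/\log(4/3)=2.409\ldots$.
\end{theorem}

Let $\beta^*$ be the least number such that $O(1/\epsilon)$ queries suffice for all $\beta>\beta^*$. Earlier work gives $1\le\beta^*\le8.422$, and the two theorems give
$$2.15<\beta^*<2.41.$$
We do not determine $\beta^*$ exactly, and we do not know whether the additive bound holds for $0<\beta\le3/4$.

\subsection{Learning and Restricted Testers}
A {\it learning algorithm} queries an $s$-sparse $f$ and, with probability at least $2/3$, outputs a function that is $\epsilon$-close to $f$. For $n$ polynomial in $s$, the lower bound of \cite{B22} is $\tilde\Omega(s+(1/\epsilon)^{H_2(\min(1/\beta,1/2))})$, where $H_2$ is the binary entropy. Up to logarithmic factors this is again at most $s+1/\epsilon$. The next theorem improves it by a polynomial factor throughout the stated range. It also applies to {\it one-sided} testers, which never reject an $s$-sparse polynomial.

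\begin{theorem}\label{Tgolden}
Let $\epsilon=1/s^\beta$ with $1\le\beta\le2.6$, and let $\varphi=(1+\sqrt5)/2$. Every learning algorithm, and every one-sided $\epsilon$-tester, for $s$-sparse polynomials makes
$$\tilde\Omega\left(\left(\frac s\epsilon\right)^{\log\varphi}\right)$$
queries, where $\log\varphi=0.694\ldots$. This is polynomially larger than $1/\epsilon$ for $\beta\le2.27$.
\end{theorem}

Finally, the exponent of Theorem~\ref{Tupper} reappears as a lower bound for testers that choose all their queries in advance. So any tester that improves the constant $1/\log(4/3)$ must be adaptive.

\begin{theorem}\label{Tnon}
Let $\epsilon=1/s^\beta$ with $0<\beta<3$. Every non-adaptive $\epsilon$-tester for $s$-sparse polynomials makes $\tilde\Omega(s/\epsilon^{\log(3/2)})$ queries.
\end{theorem}

\section{Techniques}
Here we outline the proofs and say which ideas come from earlier work.

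\subsection{Lower Bounds}
The indicator $\delta_c$ of a point $c\in\{0,1\}^d$ with $b$ zeros has $2^b$ monomials, and there are $N=\binom db$ such points. The learning lower bound of~\cite{B22} hides one indicator of this kind. That cannot give more than $1/\epsilon$ queries, because uniform sampling finds any set of measure $\epsilon$.

We hide about $t=s/2^b$ indicators and force the tester to {\it count} them. Telling $t-10\sqrt t$ random points from $t+10\sqrt t$ takes $\Omega(N)$ queries. The surplus points have measure about $\sqrt t/2^d$, so we can take $\epsilon$ to be about $\sqrt t/2^d$. Optimizing $b/d$ gives $\rho$. A learner or a one-sided tester has to find a constant fraction of the points. This allows $\epsilon$ to be about $t/2^d$ and gives $\varphi$.

The main step is to show that so small a surplus makes the function far from $s$-sparse. Different indicators share monomials, and a change at one point may save monomials in many of them. We multiply each indicator by a variable of its own and separate the indicators by taking derivatives. We then show that, for a random set of points, no change saves much in total.

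\subsection{Upper Bound}
As in~\cite{B22}, we look for counterexamples under a product distribution that is biased towards $1$. In that paper a counterexample yields one monomial. We show that when counterexamples are rare, they are worth many monomials each.

The {\it view} of a counterexample $a$ consists of the points $x$ above $a$ with no other counterexample between $a$ and $x$. If the error of the hypothesis is $\epsilon$, then a sample with bias $2/3$ yields a view of expected size at least $\epsilon^{\log(3/2)}$. This holds for any set of counterexamples. For monotone sets it is a standard comparison of product measures (see~\cite{G99}). The relation between views and sparsity is close to the counting argument of Karpinski and Luby~\cite{KL93}.

To update the hypothesis we query intersections of candidate monomials, an idea of Schapire and Sellie~\cite{SS96}. We show that all the views met in a run have total size $\tilde O(s)$. Hence $\tilde O(s/\epsilon^{\log(3/2)})$ samples are enough. The passage from learning to testing follows \cite{B19,BH26}, including the use of pairwise independent points in~\cite{BH26}.

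\section{Definitions and Preliminary Results}
We identify a point of $\{0,1\}^m$ with the set of its ones and write $x^M=\prod_{i\in M}x_i$. For a Boolean function $g$, let $\Mon(g)$ be the family of sets $M$ such that $x^M$ appears in the multilinear polynomial of $g$, and let $\spr(g)=|\Mon(g)|$. Recall that
\begin{equation}\label{coef}
\mbox{the coefficient of $x^M$ in $g$ is }\sum_{u\subseteq M}g(u).
\end{equation}
Substituting constants for variables does not increase $\spr(g)$. We write $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$.

We use two results from the literature.
\begin{lemma}[\cite{BBM12}]\label{BBM}
There is a constant $\epsilon_0>0$ such that $\epsilon_0$-testing $t$-sparse polynomials in $n\ge2t$ variables requires $\Omega(t)$ queries.
\end{lemma}
\begin{lemma}[\cite{PRS02}]\label{PRS}
The class $\{x_1,\ldots,x_n\}$ has a polynomial-time $(1/10)$-tester that makes $O(1)$ queries.
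\end{lemma}

The next fact is standard.
\begin{lemma}\label{rank}
Every matrix of the form $(g(u\cap v))_{u,v}$ has rank at most $\spr(g)$ over $\GF(2)$. If $u$ and $v$ range over $\Mon(g)$, the matrix is nonsingular.
\end{lemma}
\begin{proof}
We have $g(u\cap v)=\sum_{M\in\Mon(g)}u^Mv^M$, which gives the first claim. In the second case the matrix is $ZZ^T$ for $Z=(u^M)_{u,M\in\Mon(g)}$. When the sets are ordered by size, $Z$ is triangular with ones on the diagonal.
\end{proof}

For $A\subseteq\{0,1\}^m$ and $a\in A$, the {\it view} of $a$ is
$$V_A(a)=\{x\supseteq a\ |\ \mbox{there is no $a'\in A$ with } a\subsetneq a'\subseteq x\}.$$
It contains $a$, and together with $x$ it contains every set between $a$ and $x$.

\begin{lemma}\label{view}
If $g(a)=1$ and $g$ is zero on the rest of $V_A(a)$, then $\spr(g)\ge|V_A(a)|$.
\end{lemma}
\begin{proof}
Substitute $1$ for the variables in $a$. By (\ref{coef}), for every $v\in V_A(a)$ the coefficient of $x^{v\setminus a}$ in the resulting polynomial is $\sum_{a\subseteq u\subseteq v}g(u)=1$.
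\end{proof}

Let $\D$ be the product distribution in which each coordinate is $1$ with probability $2/3$, and let $\gamma=\log(3/2)$.

\begin{lemma}\label{ineq}
For every $A\subseteq\{0,1\}^m$,
$$\Phi(A):=\sum_{a\in A}\D(a)\,|V_A(a)|\ \ge\ \left(\frac{|A|}{2^m}\right)^\gamma .$$
\end{lemma}
\begin{proof}
We use induction on $m$. The case $m=0$ is immediate. Let $A_i=\{a\,|\,(a,i)\in A\}$ for $i=0,1$, and let $B=A_0\cup A_1$. The definition of a view gives the following.
\begin{itemize}
\item If $a\in A_1$ then $|V_A(a,1)|=|V_{A_1}(a)|\ge|V_B(a)|$.
\item If $a\in A_0$ then $V_A(a,0)$ contains $V_{A_0}(a)\times\{0\}$.
\item If $a\in A_0\setminus A_1$ then $V_A(a,0)$ also contains $V_B(a)\times\{1\}$.
\end{itemize}
Therefore
$$\Phi(A)\ge\frac23\Phi(A_1)+\frac13\Phi(A_0)+\frac13\sum_{a\in B\setminus A_1}\D(a)|V_B(a)|\ge\frac{\Phi(A_0)+\Phi(A_1)+\Phi(B)}3.$$
Let $u\ge v$ be the densities of $A_0$ and $A_1$, in decreasing order. The density of $B$ is at least $u$, so $\Phi(A)\ge(2u^\gamma+v^\gamma)/3$. By concavity, $(u+v)^\gamma-u^\gamma\le(2v)^\gamma-v^\gamma=v^\gamma/2$. Since $2^{-\gamma}=2/3$, this is the same as $((u+v)/2)^\gamma\le(2u^\gamma+v^\gamma)/3$.
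\end{proof}

\section{Lower Bounds}
This section proves Theorems~\ref{Tlower}, \ref{Tgolden} and~\ref{Tnon}.

\subsection{The Hard Functions}
For $u\in\{0,1\}^d$ let $z(u)$ be its number of zeros, and let
$$\delta_u(x)=\prod_{i\in u}x_i\prod_{i\in[d]\setminus u}(1+x_i)$$
be its indicator. It has $2^{z(u)}$ monomials. Let $L$ be the set of points with exactly $b$ zeros and let $N=|L|=\binom db$.

The variables of our functions are $x=(x_1,\ldots,x_d)$ and a vector $y$. The vector $y$ has one variable $y_c$ for each $c\in L$, and possibly unused variables. For $S\subseteq L$ define
$$f_S(x,y)=\sum_{c\in S}\delta_c(x)y_c,\qquad \load(S)=\max_{u\in\{0,1\}^d}2^{z(u)}\,|\{c\in S\,|\,c\subseteq u\}|.$$
Then $\spr(f_S)=2^b|S|$. We first show that functions close to $f_S$ are not much sparser.

\begin{lemma}\label{robust}
For every Boolean function $h(x,y)$,
$$\spr(h)\ge2^b|S|-2^{d+1}\load(S)\,\dist(f_S,h).$$
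\end{lemma}
\begin{proof}
For $c\in S$ and an assignment $y$, let $h_{c,y}(x)=h(x,y)+h(x,y+e_c)$, where $e_c$ is the unit vector of $y_c$. This is a polynomial in $x$. A monomial $x^My^T$ of $h$ contributes $x^M$ to $h_{c,y}$ if $c\in T$ and $T\setminus\{c\}\subseteq y$, and contributes nothing otherwise. Since $j2^{1-j}\le1$ for every integer $j\ge0$, for uniform $y$ we get
\begin{equation}\label{deriv}
\sum_{c\in S}\E_y[\spr(h_{c,y})]\le\sum_{x^My^T\ {\rm in}\ h}|T|2^{1-|T|}\le\spr(h).
\end{equation}

Let $E_{c,y}$ be the set of points where $h_{c,y}$ differs from $\delta_c$. Then $h_{c,y}=\delta_c+\sum_{u\in E_{c,y}}\delta_u$. Substitute $1$ for all $x_i$ with $i\in c$. Each $\delta_u$ with $u\not\supseteq c$ becomes zero, and each $\delta_u$ with $u\supseteq c$ still has $2^{z(u)}$ monomials. Hence
\begin{equation}\label{single}
\spr(h_{c,y})\ge2^b-\sum_{u\in E_{c,y},\ u\supseteq c}2^{z(u)}.
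\end{equation}

Let $e(u)=\Pr_y[h(u,y)\ne f_S(u,y)]$, so that $\sum_ue(u)=2^d\dist(f_S,h)$. Since $f_S(u,y)+f_S(u,y+e_c)=\delta_c(u)$, we have $\Pr_y[u\in E_{c,y}]\le2e(u)$. Now (\ref{deriv}) and (\ref{single}) give
$$\spr(h)\ge2^b|S|-\sum_u2e(u)\,2^{z(u)}|\{c\in S\,|\,c\subseteq u\}|\ge2^b|S|-2^{d+1}\load(S)\,\dist(f_S,h).\qedhere$$
\end{proof}

In Lemmas~\ref{far}--\ref{find} we put $t=s/2^b$ and assume that
\begin{equation}\label{cond}
b\le d/2\qquad\mbox{and}\qquad400\le t\le2^b.
\end{equation}
Then $b\ge9$, $d\ge18$ and $N\ge\binom{2b}b\ge4\cdot2^b\ge4t$. The function $f_S$ is $s$-sparse exactly when $|S|\le t$. We write $S\sim{\cal S}_\mu$ when each point of $L$ is put in $S$ independently with probability $\mu/N$. In that case $|S|$ has mean $\mu$ and variance at most $\mu$.

\begin{lemma}\label{far}
Let $\mu\le2t$ and $S\sim{\cal S}_\mu$. With probability at least $0.99$, every $s$-sparse $h$ satisfies
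$$\dist(f_S,h)\ge\frac{|S|-t}{4d2^d}.$$
\end{lemma}
\begin{proof}
Fix $u$, and let $z=z(u)$ and $X=|\{c\in S\,|\,c\subseteq u\}|$. If $z>b$ then $X=0$. Otherwise
$$\E[X]=\frac\mu N\binom{d-z}{b-z}\le\mu\left(\frac bd\right)^z\le2^{b-z+1}.$$
Chernoff's bound gives $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\E[X]$. Take $R=2d2^{b-z}\ge2d$ and sum over all $u$. With probability at least $1-2^{-d}$ we get $\load(S)\le2d2^b$. The claim now follows from Lemma~\ref{robust}.
\end{proof}

\subsection{Counting and Finding the Points}
A query $(u,y)$ with $u\notin L$ always has answer $0$. For $u\in L$, we help the algorithm by telling it whether $u\in S$, which determines the answer. When $S\sim{\cal S}_\mu$, each new point of $L$ gives a fresh independent bit with mean $\mu/N$, no matter how the point was chosen. So the run of an adaptive algorithm with $q$ queries is a function of its coins and of $q$ such bits.

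\begin{lemma}\label{count}
If $\epsilon<\sqrt t/(4d2^d)$, then every $\epsilon$-tester makes $\Omega(N)$ queries.
\end{lemma}
\begin{proof}
Let $\mu_0=t-10\sqrt t\ge t/2$ and $\mu_1=t+10\sqrt t\le3t/2$. By Chebyshev's inequality, $|S|\le t$ with probability at least $0.99$ under ${\cal S}_{\mu_0}$, and $|S|\ge t+\sqrt t$ with probability at least $0.98$ under ${\cal S}_{\mu_1}$. By Lemma~\ref{far}, in the second case $f_S$ is $\epsilon$-far from $s$-sparse with probability at least $0.97$. So the acceptance probabilities in the two cases differ by more than $1/4$.

Let $p_i=\mu_i/N$. The Kullback--Leibler divergence, in nats, of a bit with mean $p_1$ from a bit with mean $p_0$ is at most
$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{400t/N^2}{t/(4N)}=\frac{1600}N.$$
By Pinsker's inequality, a tester with $q$ queries satisfies $1/4\le\sqrt{800q/N}$.
\end{proof}

\begin{lemma}\label{find}
If $\epsilon<t/(8d2^d)$, then every one-sided $\epsilon$-tester and every learning algorithm makes $\Omega(N)$ queries.
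\end{lemma}
\begin{proof}
For a one-sided tester with $q$ queries, take $S\sim{\cal S}_{2t}$. By Chebyshev's inequality, $|S|\ge3t/2$ with probability at least $0.98$. By Lemma~\ref{far}, the tester rejects with probability more than $1/2$. Let $S'$ be the set of points of $S$ that it has found. All the answers agree with $f_{S'}$, so it can reject only if $|S'|>t$. Since $\E[|S'|]\le2tq/N$, Markov's inequality gives $q\ge N/4$.

For a learning algorithm with $q\le N/2$ queries, take $S\sim{\cal S}_{t/2}$. Then $f_S$ is $s$-sparse with probability at least $0.99$. Condition on the run of the algorithm, which fixes its output $h$. Call a point $c\in L$ that was not queried {\it bad} if $\Pr_y[h(c,y)\ne f_S(c,y)]\ge1/4$. The function $h(c,\cdot)$ is at distance at least $1/4$ from one of $0$ and $y_c$. So these points are bad independently, each with probability at least $t/(2N)$. The expected number of bad points is at least $t/4\ge100$, and by Chebyshev's inequality there are at least $t/8$ of them with probability at least $0.96$. In that case $\dist(f_S,h)\ge t/(32\cdot2^d)>\epsilon$. Thus the algorithm succeeds with probability at most $0.04$, a contradiction.
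\end{proof}

It remains to choose $d$ and $b$.

\begin{proof}[Proof of Theorems~\ref{Tlower} and~\ref{Tgolden}]
Let $\theta=1/2$ for Theorem~\ref{Tlower} and $\theta=1$ for Theorem~\ref{Tgolden}. For a constant $0<\xi\le1/2$, put
$$d=\left\lfloor\frac{\log(s^\theta/\epsilon)-2\log\log s}{1+\theta\xi}\right\rfloor,\qquad b=\lfloor\xi d\rfloor,\qquad\kappa=\frac{\xi(\theta+\beta)}{1+\theta\xi}.$$
Then $2^b=s^{\kappa-o(1)}$, so (\ref{cond}) holds for large $s$ if $1/2<\kappa<1$. Also $t^\theta/2^d\ge\epsilon\log^2s$ and $d=O(\log s)$. Hence the condition on $\epsilon$ in Lemma~\ref{count} (for $\theta=1/2$) or Lemma~\ref{find} (for $\theta=1$) holds for large $s$. The resulting lower bound is $\Omega(N)$, where
$$N=\tilde\Theta\left(2^{dH_2(\xi)}\right)=\tilde\Theta\left((s^\theta/\epsilon)^{H_2(\xi)/(1+\theta\xi)}\right).$$
We use three choices of $\xi$.
\begin{enumerate}
\item Let $\theta=1/2$, $1\le\beta\le2.3$ and $\xi=\rho^{-3}$. Then $1-\xi=\rho^{-2}$, so $H_2(\xi)=(2+\xi)\log\rho$ and $N=\tilde\Theta((s/\epsilon^2)^{\log\rho})$. Here $0.53<\kappa<0.992$. The exponent of $s$ in $N$ is $(1+2\beta)\log\rho$, which exceeds $\beta$ when $\beta<\log\rho/(1-2\log\rho)$.
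\item Let $\theta=1/2$, $3/4<\beta<1$ and $\xi=1/2$. Then $\kappa=(1+2\beta)/5\in(1/2,3/5)$ and $N=\tilde\Theta(s^{2\kappa})$, where $2\kappa>1$.
\item Let $\theta=1$, $1\le\beta\le2.6$ and $\xi=\varphi^{-2}$. Then $1-\xi=\varphi^{-1}$, so $H_2(\xi)=(1+\xi)\log\varphi$ and $N=\tilde\Theta((s/\epsilon)^{\log\varphi})$. Here $0.55<\kappa<0.996$.
\end{enumerate}
The first two give Theorem~\ref{Tlower} and the third gives Theorem~\ref{Tgolden}. In each case the construction needs $d+N\le s^3$ variables.
\end{proof}

\subsection{Non-adaptive Testers}
\begin{proof}[Proof of Theorem~\ref{Tnon}]
Let $\epsilon_0$ be as in Lemma~\ref{BBM}, and put $d=\lfloor\log(\epsilon_0/\epsilon)\rfloor$, $b=\lfloor d/3\rfloor$ and $t=\lfloor s/2^b\rfloor$. Since $\beta<3$, $t$ grows with $s$. Given a function $g(y)$, choose a uniform $c\in L$ and let $f(x,y)=\delta_c(x)g(y)$.

If $g$ is $t$-sparse then $f$ is $s$-sparse. Conversely, let $h=\sum_Mx^MP_M(y)$ be $s$-sparse. One of the $2^b$ polynomials $P_M$ with $M\supseteq c$ is $t$-sparse. By (\ref{coef}), $P_M+g=\sum_{u\subseteq M}(h+f)(u,\cdot)$, and so $\dist(P_M,g)\le2^d\dist(f,h)$. Hence, if $g$ is $\epsilon_0$-far from $t$-sparse then $f$ is $\epsilon$-far from $s$-sparse.

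Run a non-adaptive tester with $q$ queries on $f$. Only the queries with $x=c$ need a query to $g$, and their expected number is $q/N$. Give up if there are more than $100q/N$ of them, which adds at most $0.01$ to the error. The majority of a constant number of runs is an $\epsilon_0$-tester for $t$-sparse polynomials with $O(q/N)$ queries. By Lemma~\ref{BBM}, $q=\Omega(tN)=\tilde\Omega(s2^{d(H_2(1/3)-1/3)})=\tilde\Omega(s(3/2)^d)$.
\end{proof}

\section{The Algorithm}
This section proves Theorem~\ref{Tupper}. We first learn an $s$-sparse polynomial $F$ in $m$ variables. A {\it witness} for $j\in[m]$ is a set $w\not\ni j$ with $F(w)\ne F(w\cup\{j\})$.

\begin{lemma}\label{learn}
Let $0<\eta<1/2$ and $k=\lceil\log(s/\eta)\rceil$. There is a polynomial-time algorithm that makes $(s^2+s/\eta^\gamma)\log^{O(1)}(sm/\eta)$ queries to an $s$-sparse $F$ and, with probability at least $0.97$, outputs
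\begin{itemize}
\item an $s$-sparse $h$ of degree at most $k$ with $\dist(F,h)\le2\eta$, and
\item a witness for each variable that appears in $h$.
\end{itemize}
\end{lemma}

\subsection{The Learning Algorithm}
The algorithm is in Figure~\ref{Fig}. It keeps two growing families $K\subseteq T$ of subsets of $[m]$, and it queries $F$ on every set that it adds to $T$. Its hypothesis $h_K$ is the polynomial with monomials from $K$ that agrees with $F$ on $K$. This polynomial exists and is unique, because the linear system that defines it is triangular with ones on the diagonal. An {\it error} is a set $c\in T$ with $h_K(c)\ne F(c)$. No error belongs to $K$.

The parameters are
$$r=\lfloor\log(2s)\rfloor,\qquad\ell=\lceil4\log(mQ)\rceil,\qquad\Lambda=2r\ell^2+k,$$
where $Q$ is the least positive integer with $Q\ge400s\Lambda/\eta^\gamma$. Thus $\Lambda=O(\log^3(sm/\eta))$.

\begin{figure}[t]
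\mybox{{\bf Learn}$(F,s,\eta)$
\begin{enumerate}\itemsep0pt
\item $K\gets\emptyset$; $T\gets\emptyset$. Draw a uniform $\tau\in\{0,\ldots,Q-1\}$.
\item For $i=1,\ldots,\tau$:
\item \quad Draw $a_i$ from $\D$. Let $A$ denote the set $\{x\,|\,F(x)\ne h_K(x)\}$.
\item \quad If $a_i\in A$, then find $V_A(a_i)$, add its members to $T$, and run {\bf Repair}.
\item Output the sum of the monomials of $h_K$ of size at most $k$.
\end{enumerate}
{\bf Repair}
\begin{enumerate}\itemsep0pt
\item If there is no error, return. Otherwise let $c$ be an error.
\item Add $c\cap M$ to $T$ for every $M\in K$.
\item If there is an error $c'\subsetneq c$, then set $c\gets c'$ and go to 2.
\item Insert $c$ into $K$. If $|c|\le k$, add $c\setminus\{j\}$ to $T$ for every $j\in c$. Go to 1.
\end{enumerate}}
\caption{The algorithm of Lemma~\ref{learn}.}\label{Fig}
\end{figure}

By step 2 of {\bf Repair}, the intersection of any two members of $K$ is in $T$. The procedure terminates because step 3 shrinks $c$ and step 4 enlarges $K$. The members of $K$ need not be monomials of $F$. We bound their number by bounding antichains and chains.

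\begin{lemma}\label{width}
Every antichain in $K$ has at most $s$ members.
\end{lemma}
\begin{proof}
Let $W$ be the linear span of the monomials of $F$. It has dimension at most $s$, and it contains $F_M(x):=F(M\cap x)$ for every set $M$.

Consider the moment when $c$ is inserted. Let $h$ be the hypothesis just before the insertion, let $K'=K\cup\{c\}$, and let $R=\{M\in\Mon(h)\,|\,M\subseteq c\}\cup\{c\}$. For $M\in R$ and $x\in K'$, the set $M\cap x$ is in $T$ and is contained in $c$. The only error contained in $c$ is $c$ itself. Therefore
$$F_M(x)=\sum_{M'\in R,\ M'\subseteq M}x^{M'}\qquad\mbox{for all $M\in R$ and $x\in K'$.}$$
This system is triangular with ones on the diagonal. So some $P_c\in W$ agrees with $x^c$ on $K'$.

Let $c_1,\ldots,c_p$ be an antichain, listed in order of insertion. Then $P_{c_j}(c_j)=1$ and $P_{c_j}(c_i)=0$ for $i<j$. Hence $P_{c_1},\ldots,P_{c_p}$ are linearly independent and $p\le s$.
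\end{proof}

\begin{lemma}\label{progress}
Whenever {\bf Repair} returns, $h_K$ is $s$-sparse. An iteration of {\bf Learn} that finds a view $V$ inserts at least $|V|/2$ sets into $K$.
\end{lemma}
\begin{proof}
When there is no error, the matrices $(F(u\cap v))$ and $(h_K(u\cap v))$ with $u,v\in\Mon(h_K)$ are equal. Lemma~\ref{rank} gives $\spr(h_K)\le\spr(F)\le s$.

Let $K$ and $K'$ be the families before and after the iteration, and let $\Delta=h_K+h_{K'}$. On $V$ we have $\Delta=h_K+F$, so $\spr(\Delta)\ge|V|$ by Lemma~\ref{view}. Both hypotheses agree with $F$ on $u\cap v$ for all $u,v\in K$. So the matrix $(\Delta(u\cap v))_{u,v\in\Mon(\Delta)}$, which is nonsingular by Lemma~\ref{rank}, is zero on the rows and columns indexed by $\Mon(\Delta)\cap K$. A square zero block in a nonsingular matrix has at most half the rows. Hence at least half of $\Mon(\Delta)$ lies in $K'\setminus K$.
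\end{proof}

At the start of each iteration $F+h_K$ is therefore $2s$-sparse. By Lemma~\ref{view}, every view has at most $2s$ members. A view of $a_i$ that contains $a_i\cup J$, with $J$ disjoint from $a_i$, has at least $2^{|J|}$ members, so $|J|\le r$.

Let ${\cal G}$ be the event that no $\ell$ of the samples $a_1,\ldots,a_Q$ have $\ell$ common elements. It fails with probability at most $Q^\ell m^\ell(2/3)^{\ell^2}\le1/Q$.

\begin{lemma}\label{height}
If ${\cal G}$ holds, then every chain in $T$ has at most $\Lambda$ members and $|K|\le s\Lambda$.
\end{lemma}
\begin{proof}
A chain has at most $k$ members of size less than $k$. Every other $c\in T$ is an intersection of one or more sets $a_i\cup J$ with $|J|\le r$. For such a $c$ let $I(c)=\{i\ |\ |c\setminus a_i|\le r\}$. This set contains every index used in the intersection, so $\bigcap_{i\in I(c)}a_i\subseteq c$. At most $r|I(c)|$ elements of $c$ are outside $\bigcap_{i\in I(c)}a_i$.

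The set $I(c)$ can only grow as we go down the chain, so it takes at most $\ell-1$ values of size less than $\ell$. For each such value, $|c|$ has at most $r\ell$ possibilities. If $|I(c)|\ge\ell$, then applying ${\cal G}$ to $\ell$ of these indices gives $|c|<\ell+r\ell$. The chain therefore has at most $k+(\ell-1)r\ell+\ell+r\ell\le\Lambda$ members.

Repeatedly removing the minimal sets splits $K$ into at most $\Lambda$ antichains. By Lemma~\ref{width}, $|K|\le s\Lambda$.
\end{proof}

\begin{lemma}\label{findview}
Let $g$ be $2s$-sparse, $A=g^{-1}(1)$ and $a\in A$. With probability at least $1-1/(100Q)$, the view $V=V_A(a)$ can be found in polynomial time with $O(s\log(mQ)+s|V|)$ queries to $g$.
\end{lemma}
\begin{proof}
Let $G(R)=g(a\cup R)$ for $R\subseteq[m]\setminus a$. We first find $I=\{i\,|\,G(\{i\})=0\}$. Draw $R$ by including each element independently with probability $1/(10s)$. Given that $i\in R$, each monomial of $G$ other than $1$ and $x_i$ is satisfied with probability at most $1/(10s)$. So $G(R)=G(\{i\})$ with conditional probability at least $4/5$. Query $O(s\log(mQ))$ such sets and, for each $i$, take the majority answer over the sets that contain $i$. By Chernoff's bound this gives $I$ with the required probability.

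We have $|I|\le|V|\le2s$, and all members of $V$ are contained in $a\cup I$. A set $x\supsetneq a$ is in $V$ if and only if $g(x)=0$ and $x\setminus\{j\}\in V$ for all $j\in x\setminus a$. So we can build $V$ in order of size with at most $|I||V|$ further queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{learn}]
Consider a run with $Q$ iterations in which all views are found correctly. By Lemma~\ref{findview}, the algorithm follows the first $\tau$ iterations of this run except with probability $0.01$.

Let $h_i$ be the hypothesis after iteration $i$. Let $X_i$ be the size of the view found in iteration $i$, or $0$ if $a_i\notin A$. By Lemma~\ref{ineq},
$$\E[X_i\,|\,a_1,\ldots,a_{i-1}]\ge\dist(F,h_{i-1})^\gamma.$$
If ${\cal G}$ holds, then $\sum_iX_i\le2s\Lambda$ by Lemmas~\ref{progress} and~\ref{height}. In every case $\sum_iX_i\le2sQ$. Hence
$$\E[\dist(F,h_\tau)^\gamma]\le\frac1Q\,\E\Big[\sum_iX_i\Big]\le\frac{2s\Lambda+2s}Q\le\frac{\eta^\gamma}{100}.$$
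So $\dist(F,h_\tau)\le\eta$ with probability at least $0.99$. Removing the monomials of size more than $k$ adds at most $s2^{-k}\le\eta$ to the distance.

If $j$ appears in the output, let $M$ be a smallest monomial of $h_\tau$ that contains $j$. Then $|M|\le k$ and $h_\tau(M)\ne h_\tau(M\setminus\{j\})$. Both sets are in $T$, where $h_\tau=F$. So $M\setminus\{j\}$ is a witness.

Finally, we count the queries when ${\cal G}$ holds. The samples take at most $Q$ queries. The views have total size at most $2s\Lambda$, so finding them takes $O(s^2\Lambda\log(mQ))$ queries. Before each insertion, {\bf Repair} goes down a chain in $T$, so it makes at most $\Lambda|K|+k$ queries per insertion and $O(s^2\Lambda^3)$ in total. We stop the algorithm if it exceeds these bounds or the corresponding polynomial time bound. The total failure probability is at most $0.02+1/Q\le0.03$.
\end{proof}

\subsection{The Tester}
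We now apply the reduction of \cite{B19,BH26}, and give the details in the form that we need.

\begin{proof}[Proof of Theorem~\ref{Tupper}]
Let $\eta=\epsilon/1500$, $\alpha=\eta/(50s)$, $D=\ln(100s)/\alpha$ and $m=\lceil50(sD)^2\rceil$. The tester has four steps.
\begin{enumerate}
\item Independently put each $i\in[n]$ in $B_0$ with probability $\alpha$, and otherwise in a uniformly chosen block among $B_1,\ldots,B_m$. For $w\in\{0,1\}^m$, let $x(w)$ be $0$ on $B_0$ and $w_j$ on $B_j$. Let $F(w)=f(x(w))$.
\item Run the algorithm of Lemma~\ref{learn} on $F$. Reject unless it returns, within its bounds, an $s$-sparse $h$ of degree at most $k$ and a witness $w^{(j)}$ for each variable $j$ of $h$.
\item For each such $j$, let $\chi_j(x)=f(x')+F(w^{(j)})$, where $x'$ equals $x$ on $B_j$ and equals $x(w^{(j)})$ elsewhere. Apply Lemma~\ref{PRS} to $\chi_j$, with the error reduced to $1/(100sk)$. Reject if any of these tests rejects.
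\item Let $p=\lceil\log(1+20/\epsilon)\rceil$ and draw independent uniform $v^{(1)},\ldots,v^{(p)}\in\{0,1\}^n$. Let $\zeta^{(i)}_j$ be the majority of $\chi_j(u)+\chi_j(u+v^{(i)})$ over $O(\log(skp))$ uniform points $u$. Accept if and only if $f(\sum_i\lambda_iv^{(i)})=h(\sum_i\lambda_i\zeta^{(i)})$ for all nonzero $\lambda\in\{0,1\}^p$.
\end{enumerate}
Since $\log m=O(\log(s/\epsilon))$, step 2 makes $\tilde O(s^2+s/\epsilon^\gamma)$ queries. The polynomial $h$ has at most $sk$ variables and $20/\epsilon\le2^p-1\le41/\epsilon$. So steps 3 and 4 make $\tilde O(s)+O(1/\epsilon)$ queries.

Suppose $f$ is $s$-sparse, and let $f'$ be $f$ with the variables of $B_0$ set to $0$. We have
$$\E[\dist(f,f')]\le\sum_{M\in\Mon(f)}\alpha|M|2^{-|M|}\le\frac\eta{100},$$
so $\dist(f,f')\le\eta$ except with probability $0.01$. The degree of $f'$ is at most $D$ except with probability $s(1-\alpha)^D\le0.01$. In that case its at most $sD$ variables fall into different blocks except with probability $0.01$, and then $F$ is $f'$ with its variables renamed.

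Assume that these events hold and that the learning algorithm succeeds. For each variable $j$ of $h$, the witness shows that $B_j$ contains a variable $x_{i_j}$ of $f'$ and that $\chi_j=x_{i_j}$. Let $h^*$ be obtained from $h$ by substituting $x_{i_j}$ for variable $j$. Then $\dist(f,h^*)\le3\eta$. Step 4 compares $f$ with $h^*$ on at most $41/\epsilon$ uniform points, so it rejects with probability at most $123\eta/\epsilon<0.09$. Altogether the tester rejects with probability at most $0.03+0.03+0.01+0.09<1/3$.

Now suppose $f$ is $\epsilon$-far from $s$-sparse and step 2 does not reject. If some $\chi_j$ is $(1/10)$-far from all the variables, then step 3 rejects with probability at least $0.99$. Otherwise each $\chi_j$ is $(1/10)$-close to a variable $x_{i_j}$, and we define $h^*$ as above. It is $s$-sparse, so $\dist(f,h^*)\ge\epsilon$. Each vote in step 4 equals $v^{(i)}_{i_j}$ with probability at least $4/5$, so all the majorities are correct with probability at least $0.99$. The points $\sum_i\lambda_iv^{(i)}$ are uniform and pairwise independent. By Chebyshev's inequality, $f$ and $h^*$ agree on all of them with probability at most $1/((2^p-1)\epsilon)\le0.05$. So the tester rejects with probability at least $0.94$.

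For $\epsilon=1/s^\beta$, the first term of the query complexity is $\tilde O(s^2+s^{1+\gamma\beta})$. This is $o(s^\beta)$ when $\beta>1/(1-\gamma)=1/\log(4/3)$.
\end{proof}

\begin{thebibliography}{99}\itemsep0pt
\bibitem{BBM12} E. Blais, J. Brody and K. Matulef. Property testing lower bounds via communication complexity. {\it Computational Complexity}, 21(2), 2012.
\bibitem{B19} N. H. Bshouty. Almost optimal testers for concise representations. arXiv:1904.09958, 2019.
\bibitem{B22} N. H. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207, 2022.
\bibitem{BG22} N. H. Bshouty and O. Goldreich. On properties that are non-trivial to test. {\it ECCC}, 2022.
\bibitem{BH26} N. H. Bshouty and G. Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.
\bibitem{CGM11} S. Chakraborty, D. Garc\'{\i}a-Soriano and A. Matsliah. Efficient sample extractors for juntas with applications. {\it ICALP}, 2011.
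\bibitem{DLM07} I. Diakonikolas, H. K. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. A. Servedio and A. Wan. Testing for concise representations. {\it FOCS}, 2007.
\bibitem{DLM11} I. Diakonikolas, H. K. Lee, K. Matulef, R. A. Servedio and A. Wan. Efficiently testing sparse GF(2) polynomials. {\it Algorithmica}, 61(3), 2011.
\bibitem{G99} G. Grimmett. {\it Percolation}, second edition, Chapter 2. Springer, 1999.
\bibitem{KL93} M. Karpinski and M. Luby. Approximating the number of zeroes of a GF[2] polynomial. {\it Journal of Algorithms}, 14(2), 1993.
\bibitem{PRS02} M. Parnas, D. Ron and A. Samorodnitsky. Testing basic Boolean formulae. {\it SIAM Journal on Discrete Mathematics}, 16(1), 2002.
\bibitem{S18} M. Sa\u{g}lam. Near log-convexity of measured heat in (discrete) time and consequences. {\it FOCS}, 2018.
\bibitem{SS96} R. E. Schapire and L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. {\it Journal of Computer and System Sciences}, 52(2), 1996.
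\end{thebibliography}
\end{document}
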